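# Limits of total unimodularity for multi-stage stochastic lot-sizing under cost uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Total unimodularity is a principal tool for turning production planning problems into linear programs. We determine its worst-case limits for single-item uncapacitated lot-sizing with known demands and random costs, on a scenario tree with $n$ nodes, $W$ scenarios, and $T$ periods. We consider cost-independent linear formulations that give the exact optimal value for all Wagner-Whitin costs. For each fixed $\varepsilon>0$, we construct multi-stage trees with unit demands on which such a formulation has size $n^{\Omega(\log n)}$ if its matrix is totally unimodular, or even differs from a totally unimodular matrix by a matrix of rank $(WT)^{1-\varepsilon}$. Right-hand sides and projections may be arbitrary real data. Both bounds are essentially best possible: every tree has a totally unimodular formulation of size $n^{O(\log n)}$, and a polynomial-size formulation that becomes totally unimodular when $O(WT)$ constraints are relaxed.

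**Keywords** Lot-sizing · Stochastic programming · Extended formulations · Total unimodularity · Decomposition

## 1 Introduction

In the uncapacitated lot-sizing problem (Wagner and Whitin 1958), a planner decides when and how much to produce over $T$ periods, trading setup costs against inventory and backlogging costs. A firm that works from confirmed orders knows its demands, but it may learn prices and exchange rates only gradually. Its decisions are then indexed by the nodes of a scenario tree. The single-item problem is usually part of a larger model, so one wants a small and exact linear formulation for it. A totally unimodular (TU) formulation is especially attractive, because it stays integral under any integer change of bounds or right-hand sides.

For the deterministic problem, Barany et al. (1984) described the convex hull, and Eppen and Martin (1987) gave a shortest path formulation, which is TU. Pochet and Wolsey (1994) obtained simpler descriptions under Wagner-Whitin costs, with and without backlogging.

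For the stochastic problem, valid inequalities were developed by Guan et al. (2006) and Di Summa and Wolsey (2008), polynomial-time dynamic programs by Guan and Miller (2008), and extended formulations by Zhao and Guan (2014). Sufficient conditions for a stochastic program to be TU appear in Kong et al. (2013) and Sun et al. (2015). Our starting point is Zhou and Guan (2013). They proposed a TU system for the two-stage problem with backlogging and uncertain Wagner-Whitin costs. They suggested that a similar reformulation may exist for many stages, and that it could be used within Lagrangian decomposition.

Lower bounds for general extended formulations (e.g., Rothvoss 2017) cannot decide this question, because dynamic programming gives a polynomial-size linear program (Martin et al. 1990). The closest restricted bounds concern paths in networks. Fiorini and Pashkovich (2015) treated uncapacitated flow formulations and asked about capacitated ones. Hrubeš and Yehudayoff (2016) used labelings of trees to separate monotone algebraic branching programs from monotone circuits. TU formulations also include capacitated flows, assignments, minimum cuts, and combinations of these.

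In this paper, we show that the suggested multi-stage reformulation cannot have polynomial size in general. The worst-case size of an exact TU formulation is $n^{\Theta(\log n)}$, even with unit demands and Wagner-Whitin costs. The hard trees have a growing number of stages, and the worst-case exponent is governed by the Strahler number of the tree.

We also show that decomposition does not remove the obstacle. The lower bound persists if, for any fixed $\varepsilon>0$, the TU system is supplemented by $(WT)^{1-\varepsilon}$ arbitrary constraints and variables. On the other hand, $O(WT)$ linking constraints always suffice. Thus, in the worst case, a compact exact formulation with TU subproblems needs nearly as many linking constraints or variables as complete scenario decomposition (Carøe and Schultz 1999).

The proof rests on the decomposition theorem of Seymour (1980). For its flow-type pieces, we combine the node potentials used by Fiorini and Pashkovich (2015) with the three-branch argument of graph searching (Parsons 1978). For its cut-type pieces, we adapt the path bisection of Karchmer and Wigderson (1990) and Grigni and Sipser (1992), together with the partition into spread sets from Göös et al. (2020) and Lovett et al. (2022). One induction handles both types, so that alternating them gives no advantage.

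Section 2 states the model and proves the upper bounds. Section 3 projects a face of any exact formulation onto a polytope of tree labelings. Section 4 derives the lower bounds, and Sect. 5 concludes. The central estimate is proved in the Appendix.

## 2 Mathematical formulation

The notation is collected in Table 1. The root of the scenario tree is node 1 and lies in period 1. All leaves lie in period $T$. We write $[q]=\{1,\dots,q\}$, and $\mathbf 1[\cdot]$ for an indicator.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $\mathcal V$, $n$, $W$ | Node set, number of nodes, number of leaves |
| $a(i)$, $\mathcal C(i)$, $t(i)$ | Parent, set of children, and period of node $i$ |
| $d_t\ge0$, $D_t$ | Demand in period $t$, and $d_1+\dots+d_t$ |
| $x_i,z_i,s_i,\ell_i$ | Production, setup, inventory, and backlog at node $i$ |
| $X_i$ | Total production on the path from the root to $i$ |
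| $\beta_i,h_i,b_i$ | Probability-weighted setup, inventory, and backlogging costs |

As in Zhou and Guan (2013), unit production costs are absorbed into $h$ and $b$ through the balance equations. Inventory and backlog are zero before the root and at the leaves. The problem is

$$
\begin{aligned}
\min\ & \sum_{i\in\mathcal V}(h_is_i+b_i\ell_i+\beta_iz_i)\\
\text{(SULSB)}\qquad \text{s.t. }& x_i+s_{a(i)}-\ell_{a(i)}=d_{t(i)}+s_i-\ell_i, && i\in\mathcal V,\\
& 0\le x_i\le D_Tz_i,\quad s_i,\ell_i\ge0,\quad z_i\in\{0,1\}, && i\in\mathcal V.
\end{aligned}
$$

**Definition 1** (Zhou and Guan 2013) The vector $c=(h,b,\beta)$ is a *Wagner-Whitin cost* if

$$h_i\ge0,\qquad b_i\ge0,\qquad \beta_i\ge\sum_{j\in\mathcal C(i)}\beta_j,\qquad i\in\mathcal V.\tag{1}$$

**Definition 2** Fix a tree and its demands. An *exact formulation* is a polyhedron $Q=\{u:Bu\le f\}$ with an affine map $\pi$ into the $(s,\ell,z)$ space, such that $\min_{u\in Q}c\cdot\pi(u)$ is the optimal value of SULSB for every Wagner-Whitin cost $c$. Its *size* is the number of rows plus columns of $B$. Its *defect* is the least rank of $B-A$ over TU matrices $A$.

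Every extended formulation of the convex hull is exact. Defect zero means that $B$ is TU. If deleting a total of $r$ rows and columns leaves a TU matrix, then the defect is at most $r$.

Call a feasible solution a *plan* if $X_i\in\{D_0,\dots,D_T\}$ and $s_i\ell_i=0$ for all $i$, where $D_0=0$.

**Proposition 1** *Under Wagner-Whitin costs, some plan is optimal.*

*Proof* We may take $s_i=(X_i-D_{t(i)})^+$ and $\ell_i=(D_{t(i)}-X_i)^+$. Draw one uniform $\xi\in(0,1)$. Round each $X_i\in(D_{t-1},D_t)$ up to $D_t$ if $X_i>D_{t-1}+\xi d_t$, and down to $D_{t-1}$ otherwise. The same nondecreasing map is applied at all nodes, so the solution remains feasible with the same setups. The cost at each node is linear on each interval, so the expected cost is unchanged. □

*Remark* Our results do not use the two-stage system of Zhou and Guan (2013). As printed, their constraints (4), (5), and (10)–(17) do not force the stock left by the branching node to be carried along every branch, and they can give a strict relaxation. Take unit demands on the tree with branches $1,2,4$ and $1,3,5$. Let $\beta_1=\beta_2=\beta_4=h_3=1$ and $b\equiv2$, with all other costs zero. The optimal value is 2. Their system admits a point of cost 1, with setups at nodes 1 and 5, $s_1=2$, $s_2=1$, and $s_3=0$. Proposition 2 supplies an exact polynomial-size TU formulation for any fixed number of stages.

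The *Strahler number* of a leaf is 1. That of any other node is the largest value among its children, increased by 1 if this value occurs at least twice. The Strahler number $\kappa$ of the tree is the value at the root. It is at most $1+\log_2W$, and at most the number of stages. The next two constructions use standard dynamic programming techniques.

**Proposition 2** *Every instance has an exact formulation of*

1. *size $O(nT^2)$ and defect at most $(W-1)(T+1)$;*
2. *size $O(n(T+1)^{\kappa+1})$ and defect zero.*

*Proof* A *transition* at node $i$ is a triple $(X,X',z)$ with $X\le X'$ in $\{D_0,\dots,D_T\}$, $z\in\{0,1\}$, and $X=X'$ if $z=0$. We require $X=0$ at the root and $X'=D_T$ at a leaf. A transition determines $(s_i,\ell_i,z_i)$, and we define $\pi$ by extending this linearly.

For the first formulation, take a variable $u_{i,X,X',z}\ge0$ for each transition. Require the root variables to sum to 1, and impose

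$$\sum_{X',z}u_{i,X,X',z}=\sum_{X'',z}u_{a(i),X'',X,z}\qquad\text{for all } i\ne1\text{ and all }X.\tag{2}$$

Every plan gives a feasible point. Conversely, sampling transitions from the root downward, conditionally on the parent's level, gives a random plan with marginals $u$. Hence the formulation is exact.

Select one child of each non-leaf node, and delete (2) for the $W-1$ unselected children. Each column now has at most one $+1$ and at most one $-1$, so the remaining matrix is TU. Writing equations as pairs of inequalities preserves total unimodularity and the rank of the deleted rows.

For the second formulation, we build an acyclic network for each node $i$, with one entry for each level $X$ and a single exit. Each transition $(X,X',z)$ is an arc from entry $X$ to an internal vertex $X'$. At a leaf, the internal vertex is the exit.

At any other node, list the children so that the last has the largest Strahler number. From each internal vertex $X'$, pass through private copies of the networks of all but the last child, entering each at $X'$. Then go to entry $X'$ of one shared copy of the last child's network, whose exit is the exit for $i$.

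Paths from entry 0 to the exit of the root network correspond to plans, so its unit flow polytope is an exact TU formulation. A child other than the last has a smaller Strahler number than its parent. Hence each node is copied at most $(T+1)^{\kappa-1}$ times. □

## 3 Projection to a lower dimensional space

We first show that, despite (1), the costs can express arbitrary preferences about when stock runs out.

Let $\mathcal U$ be a rooted tree, called the *trunk*, whose nodes lie in periods before $T$. Form a scenario tree by attaching to each $i\in\mathcal U$ a path, its *tail*, through periods $t(i)+1,\dots,T$. Let all demands equal 1.

A *schedule* gives each $i\in\mathcal U$ a run-out period $\tau_i\in\{t(i)+1,\dots,T+1\}$, such that $\tau_i=\tau_{a(i)}$ whenever $\tau_{a(i)}>t(i)$. Let $\Sigma$ be the convex hull of the vectors $(\mathbf 1[\tau_i=t])_{i\in\mathcal U,\ t(i)<t\le T}$ of all schedules.

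**Proposition 3** *Every exact formulation for this tree has a face that maps affinely onto $\Sigma$.*

*Proof* Let $\gamma_{it}\in[-1,1]$ be arbitrary for $t(i)<t\le T$, and put $\gamma_{i,T+1}=0$. Working up the trunk, define

$$\bar\beta_i=\sum_{j\in\mathcal C(i)\cap\mathcal U}\beta_j,\qquad h_i=\bar\beta_i+2,\qquad \beta_i=\bar\beta_i+Th_i+1.$$

On the tail of $i$, inventory is free, and the setup cost in period $t$ is

$$\beta_{it}=h_i(T+1-t)+\gamma_{it}-\bar\beta_i\mathbf 1[t=t(i)+1].$$

This formula gives $\beta_{i,T+1}=0$, $\beta_{it}\ge\beta_{i,t+1}$, and $\beta_{i,t(i)+1}\le Th_i+1$. Thus (1) holds. Let every backlogging cost exceed the cost of producing everything at the root, which does not depend on $\gamma$. An optimal plan then has no backlog.

Process such a plan from the root downward. If $z_j=1$ and $X_{a(j)}\ge t(j)$, cancel this setup, put $X_j=X_{a(j)}$, and set up at all children of $j$. By (1), the cost does not increase. Afterward, $z_j=1$ exactly when $X_{a(j)}=t(j)-1$.

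Hence $\tau_i=X_i+1$ is a schedule, and the tail of $i$ has a setup in period $\tau_i$ if $\tau_i\le T$. The cost is at least

$$\beta_1+\sum_{i\in\mathcal U}\Big(h_i(\tau_i-1-t(i))+\bar\beta_i\mathbf 1[\tau_i=t(i)+1]+\beta_{i\tau_i}\Big)=C+\sum_{i\in\mathcal U}\gamma_{i\tau_i},$$

where $C=\beta_1+\sum_{i\in\mathcal U} h_i(T-t(i))$. Every schedule attains this value, by using at most one setup on each tail. The optimal value is therefore $C+\min_{y\in\Sigma}\gamma\cdot y$.

Let $Q_0$ be the optimal face of $Q$ for $\gamma=0$, and let $\pi'$ consist of the tail setup coordinates of $\pi$. By linear programming sensitivity, the value for $\delta\gamma$ is $C+\delta\min_{u\in Q_0}\gamma\cdot\pi'(u)$ for all small $\delta>0$. Thus $\pi'(Q_0)$ and $\Sigma$ have the same minimum in every direction, and they are equal. □

Next let $H$ be the complete ternary tree of height $k$, with root $o$ and $m=(3^{k+1}-1)/2$ vertices. Denote the parent of $v$ by $v^-$. A *labeling* is a map $\sigma:H\to[q]$, with the convention $\sigma(o^-)=1$. Define

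$$y^\sigma(v,\lambda,\mu)=\mathbf 1[\sigma(v^-)=\lambda,\ \sigma(v)=\mu],\qquad P(k,q)=\operatorname{conv}\{y^\sigma\}.$$

**Proposition 4** *For $q\ge2$ and $M\ge2$, there is a scenario tree with $W=1+Mmq$, $T=1+(k+2)q$, and $\kappa=k+3$ such that, under unit demands, every exact formulation has a face that maps affinely onto the Cartesian power $P(k,q)^M$.*

*Proof* Take $M$ copies of $H$. Replace each vertex $v$, of depth $\delta$, by a path $(v,1),\dots,(v,q)$, called its *window*, with $(v,\lambda)$ in period $1+\delta q+\lambda$. The parent of $(v,1)$ is $(v^-,q)$, or node 1 if $v$ is the root of a copy. This defines the trunk. After the tails are attached, $W$ and $\kappa$ have the stated values.

Given a schedule, call a window node $i$ a *setup* if $\tau_{a(i)}=t(i)$. Call node 1 *long* if $\tau_1>2$. Call a node in a window of depth $\delta$ *long* if its run-out period exceeds $1+(\delta+2)q$. The function

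$$\#\text{setups}+(Mm+1)\cdot\#\text{long nodes}$$

is affine on $\Sigma$. Without long nodes, every window contains a setup. Hence the function is at least $Mm$, with equality exactly when there are no long nodes and each window has one setup.

In such a schedule, the stock produced in the window of $v$ runs out in period $1+(\delta+1)q+\sigma(v)$ for some $\sigma(v)\in[q]$. The setup in that window is at position $\sigma(v^-)$. Every choice of labelings of the copies arises in this way. With $t=1+(\delta+1)q+\mu$,

$$y^\sigma(v,\lambda,\mu)=\mathbf 1[\tau_{(v,\lambda)}=t]-\mathbf 1[\tau_{(v,\lambda-1)}=t],$$

where the last term is omitted for $\lambda=1$. So a face of $\Sigma$ maps linearly onto $P(k,q)^M$. Its preimage under Proposition 3 is a face of $Q$. □

## 4 Lower bounds

For a vector $y$ in the space of $P(k,q)$, define

$$(\partial y)(v,\lambda)=\sum_\mu y(v,\lambda,\mu)-\sum_\mu y(v^-,\mu,\lambda),\qquad v\ne o.$$

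Then $\partial y^\sigma=0$ for every labeling. A *circuit vector* of a TU matrix $A$ is a nonzero $\{0,\pm1\}$ vector of minimal support in $\ker A$. We use the standard fact that every vector of $\ker A$ is a nonnegative combination of circuit vectors whose nonzero entries agree with it in sign.

**Proposition 5** *There are absolute constants $c_1>0$ and $K_0$ with the following property. Let $k\ge1$, let $K\ge\max\{m,K_0\}$ be an integer, and use the label set $[K^6]$. Let $A$ be TU with column set $E$. Suppose that vectors $w_j\ge0$ and $g_j$, $j\in E$, satisfy:*

- *(C1) $\sum_jx_jg_j=0$ for all $x\in\ker A$.*
- *(C2) For each labeling $\sigma$ there is a circuit vector $x^\sigma$ such that every $j$ in its support has $\operatorname{supp}w_j\subseteq\operatorname{supp}y^\sigma$ and $x_j^\sigma g_j=\partial w_j$, and some $j$ in its support has $w_j(o,1,\sigma(o))>0$.*

*Then $|E|\ge K^{c_1k}$.*

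The proof is given in the Appendix. We now show that a perturbation of low rank leaves these conditions intact on one copy of $H$.

**Proposition 6** *Let $k$ and $K$ be as in Proposition 5, and let $q=K^6+1$. If $P(k,q)^{2r+3}$ is an affine image of a face of a system of size $N$ and defect at most $r$, then $2N\ge K^{c_1k}$.*

*Proof* Split the free variables, add slacks to the rows that are not tight on the face, and homogenize the right-hand side. This gives a cone

$$\mathcal K=\{x\ge0:(A+R)x=0\}$$

with at most $2N$ columns, where $A$ is TU and $\operatorname{rank}R\le r+1$. A linear map sends $\mathcal K$ onto the cone generated by $P(k,q)^{2r+3}$. Delete the columns that vanish on $\mathcal K$, so that $\mathcal K$ spans $\ker(A+R)$.

By Farkas' lemma, the map can be written on this kernel as $x\mapsto\sum_jx_jw_j$ with all $w_j\ge0$. Applying $\partial$ in each copy, we have $\sum_jx_j\partial w_j=0$ on $\ker(A+R)$.

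For a copy $i$ and a labeling $\sigma$ with values in $[q-1]$, label copy $i$ by $\sigma$ and every other copy by the constant $q$. Choose a preimage $x^{i,\sigma}\in\mathcal K$ of the resulting vertex. Each $w_j$ with $x_j^{i,\sigma}>0$ has its support inside that of this vertex. Delete all columns used by none of these preimages.

*Step 1.* The vectors $Ax^{i,\sigma}=-Rx^{i,\sigma}$ are spanned by at most $r+1$ of them. Call the corresponding preimages *basic*, and discard their copies. At least $r+2$ copies remain.

Let $w'_j$ be the restriction of $w_j$ to the remaining copies and to labels in $[q-1]$. Then $w'_j=0$ on the support of every basic preimage. None of our labelings places the label $q$ and a smaller label in the same copy, so $\partial w'_j$ is a subvector of $\partial w_j$.

*Step 2.* The space $\mathcal Z=\{\sum_jx_j\partial w'_j:x\in\ker A\}$ has dimension at most $r+1$, because the defining map vanishes on $\ker A\cap\ker R$. Choose $\dim\mathcal Z$ coordinates that parametrize $\mathcal Z$. Some remaining copy $i$ contains none of them.

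Subtract from $\partial w'_j$ the unique vector of $\mathcal Z$ that agrees with it on these coordinates. Let $g_j$ be the part of the difference in copy $i$. Then (C1) holds. Moreover, $g_j=\partial w'_j$ whenever $w'_j$ is supported in copy $i$.

*Step 3.* Given $\sigma$, subtract a linear combination of basic preimages from $x^{i,\sigma}$ to obtain $x\in\ker A$. Then $\sum_jx_jw'_j$ equals $y^\sigma$ in copy $i$. Each $j$ in the support of $x$ either has $w'_j=0$, or has $x_j>0$ and $w'_j$ supported on $y^\sigma$ in copy $i$.

Decompose $x$ into sign-conforming circuit vectors. One of them contains a column with positive weight on $(o,1,\sigma(o))$. It satisfies (C2) for the parts of the $w'_j$ in copy $i$. Proposition 5 now applies. □

**Theorem 1** *There is an absolute constant $c_2>0$ such that, for every $\varepsilon\in(0,1)$, there are arbitrarily large scenario trees with unit demands on which every exact formulation of defect at most $(WT)^{1-\varepsilon}$ has size at least $n^{c_2\varepsilon^2\log n}$.*

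*Proof* For large $K$, apply Proposition 4 with

$$k=\lfloor\log_3K\rfloor-1,\qquad q=K^6+1,\qquad r=\lceil K^{14/\varepsilon}\rceil,\qquad M=2r+3.$$

Then $m\le K$ and $n\le WT\le rK^{14}\le r^{1+\varepsilon}$. Hence $(WT)^{1-\varepsilon}\le r$ and $\log K=\Omega(\varepsilon\log n)$. By Proposition 6, the size is $\exp(\Omega(\log^2K))$. □

**Corollary 1** *Let $n$ be large and $4\le\kappa\le\log_2n$. Among trees with at most $n$ nodes and Strahler number at most $\kappa$, the worst-case minimum size of an exact TU formulation is $n^{\Theta(\kappa)}$.*

*Proof* The upper bound is Proposition 2. For the lower bound, apply Propositions 4 and 6 with $r=0$, $M=3$, $K=\lfloor n^{1/14}\rfloor$, and $k=\min\{\kappa-3,\lfloor\log_3K\rfloor-1\}$. □

## 5 Conclusion

Multi-stage lot-sizing with known demands and Wagner-Whitin costs has compact linear formulations, yet its exact TU formulations need size $n^{\Theta(\log n)}$ in the worst case. At polynomial size, the worst-case rank distance to total unimodularity is $(WT)^{1-o(1)}$. Two questions remain. Our lower bounds concern exact formulations, and we do not know whether a TU formulation with relative error $\eta$ can have size polynomial in $n$ and $1/\eta$. Also, the hard trees branch in many periods, so Proposition 2 might be improved when the number of stages is fixed.

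## Appendix: Proof of Proposition 5

Labelings take values in $[K^6]$. Asymptotic notation refers to $K\to\infty$, uniformly in all other data, and $\tilde O$ hides a fixed power of $\log K$. The letters $u,v,z$ now denote vertices of $H$. The subtree rooted at $v$ is $H_v$, and its height is $\operatorname{ht}(v)$.

### Step 1. Decomposition of the matrix

A *cycle* of a matroid is a disjoint union of circuits. We use the theorem of Seymour (1980) in the form due to Dinitz and Kortsarz (2014); see Fomin et al. (2016, Theorem 2). It provides, in polynomial time, a tree of matroids, called *pieces*, with the following properties.

- Each piece $p$, with ground set $E_p$, is graphic, cographic, or obtained from $R_{10}$ by deletions and parallel additions. In the last case it is regular of rank at most 5.
- Nonadjacent pieces are disjoint. Adjacent pieces share an *interface* of 0, 1, or 3 elements. A 3-element interface is a circuit of both pieces.
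- The unshared elements form $E$. Call a set *closed* if it meets every piece in a cycle. The cycles of the matroid of $A$ are exactly the intersections of closed sets with $E$.

We need a version over the reals.

**Claim 1** *The pieces can be represented by kernels $L_p$ of TU matrices so that $\hat L=\{\hat x:\hat x|_{E_p}\in L_p\text{ for all }p\}$ projects onto $\ker A$. For a graphic or cographic piece, $L_p$ is the cycle space or cut space of a digraph. Each circuit vector of $A$ extends to an $\hat x\in\hat L$ that is zero or a circuit vector on each piece and has at most one nonzero entry on each interface.*

*Proof of Claim 1* Choose representations of the stated types. Going down the tree, change signs of coordinates so that the two circuit vectors on each 3-element interface agree. Each such interface then supports a $\pm1$ vector of $\hat L$.

Call a closed set *reduced* if it meets each interface at most once. A reduced set supports a $\pm1$ vector of $\hat L$: sign its cycle in each piece, and negate as necessary going down the tree. Every closed set is a symmetric difference of a reduced set and 3-element interfaces. It is therefore the reduction modulo 2 of an integer vector of $\hat L$ that, on $E$, has the same support and entries $0,\pm1$.

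Real rank is at least rank modulo 2, so $\dim\hat L$ is at most the binary dimension of the closed sets. By the preceding paragraph, the subspace of $\hat L$ vanishing on $E$ has dimension at least that of the closed sets missing $E$. Hence the projection $L'$ of $\hat L$ satisfies $\dim L'\le\dim\ker A$.

The space $L'$ contains a $\pm1$ vector on every circuit. For any basis of the matroid, the vectors on its fundamental circuits are independent and so span $L'$. Thus no nonzero vector of $L'$ is supported in a basis. It follows that $L'$ represents the matroid of $A$ with $\{0,\pm1\}$ circuit vectors. Such a representation is unique up to signs of coordinates (Camion 1965; see Oxley 2011). After changing signs on $E$, we have $L'=\ker A$.

Finally, extend a given circuit to a smallest reduced closed set. Suppose that its cycle in some piece splits into two nonempty disjoint cycles. Assign each branch of the tree to the cycle that meets its interface, or arbitrarily if neither does. This splits the set into two smaller reduced closed sets. One of them must contain the whole circuit, a contradiction. □

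Attach each $j\in E$ as a leaf to its piece, with interface $\{j\}$. Call the resulting tree $\mathcal T$, and let $\hat N$ count its nodes and all elements. Since $\hat N$ is polynomial in $|E|$, it suffices to prove $\hat N\ge K^{k/4}$. Assume otherwise. As $3^k\le K$, we have $\log\hat N=\tilde O(1)$.

Fix an extension $\hat x^\sigma$ of each $x^\sigma$ as in Claim 1. For a subtree $S$ of $\mathcal T$, put

$$G_S^\sigma=\sum_{j\in S\cap E}x_j^\sigma g_j .$$

By (C1), the map $\hat x\mapsto\sum_{j\in E}\hat x_jg_j$ vanishes on $\hat L$. It is therefore a sum of maps $\hat x\mapsto\sum_{e\in E_p}\hat x_eg_p(e)$, each vanishing on its $L_p$. Comparing coefficients gives $g_p(j)=g_j$ for $j\in E\cap E_p$, and $g_p(e)=-g_{p'}(e)$ for a shared element $e$.

Let $S$ be a component of $\mathcal T-p$ with interface $Z$. Summing over the pieces of $S$ gives

$$G_S^\sigma=\sum_{e\in Z}\hat x_e^\sigma g_p(e),\tag{3}$$

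and at most one term is nonzero. Since $G_{\mathcal T}^\sigma=0$, it follows that if $d$ edges leave a subtree $S$, then all the vectors $G_S^\sigma$ lie in one space of dimension at most $3d$.

### Step 2. Profiles

Let $g$ be a vector indexed by the pairs $(v,\lambda)$ with $v\ne o$.

- It *fits* $\sigma$ if $g(v,\lambda)=0$ whenever $\lambda\ne\sigma(v^-)$.
- It *reveals* $z$ if $g(v,\lambda)\ne0$ for some child $v$ of $z$ and some $\lambda$.
- Its *profile* $\bar g(u)$ is the sum of $g(v,\lambda)$ over all $\lambda$ and all $v\ne o$ on the path from $o$ to $u$.

The profile is equal at $z$ and its children unless $z$ is revealed. If $g$ fits $\sigma$ and reveals $z$, then $g$ determines $\sigma(z)$. Within a linear space of dimension $d$, at most $d$ labels of $z$ arise in this way, because vectors determining different labels are independent.

Write $w_j[u]=\sum_{\lambda,\mu}w_j(u,\lambda,\mu)$. By (C2), if $x_j^\sigma\ne0$, then $x_j^\sigma g_j$ fits $\sigma$ and has profile $w_j[u]-w_j[o]$. In particular, every $G_S^\sigma$ fits $\sigma$.

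A nonempty set of labelings is *$\theta$-spread on $J$* if, for every $J'\subseteq J$, each assignment of labels to $J'$ is shared by at most a fraction $\theta^{-|J'|}$ of the set. We also use a simple fact: if $|I|\le\operatorname{ht}(v)$, then some $u$ exactly $|I|$ levels below $v$ has $H_u\cap I=\emptyset$.

Say that a set *splits* $z$ if it separates $z$ from one of its children.

**Claim 2** *For any sequence $\emptyset=U_0,U_1,\dots,U_L=H_v$ of subsets of $H_v$, there are $i$ and $u$ such that $H_u\subseteq U_i\setminus U_{i-1}$ and at least $\operatorname{ht}(v)-\operatorname{ht}(u)$ vertices of $H_v\setminus H_u$ are split by $U_{i-1}$ or $U_i$.*

*Proof of Claim 2* We use induction on the height, the case of a leaf being clear. Let $i_1$ be the first index whose set contains two of the three child subtrees. Let $i_0$ be the last earlier index whose set is disjoint from two of them. Some child $v'$ then has $H_{v'}\subseteq U_{i_1}\setminus U_{i_0}$.

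Suppose that $i_1=i_0+1$. If $U_{i_0}=\emptyset$ and $U_{i_1}=H_v$, take $u=v$. Otherwise one of these sets splits a vertex, necessarily outside $H_{v'}$, and we take $u=v'$.

If $i_1>i_0+1$, apply induction within $H_{v'}$ between these indices. One of the two resulting indices lies strictly between $i_0$ and $i_1$. Its set neither contains nor avoids the connected set $H_v\setminus H_{v'}$, so it splits one further vertex. □

### Step 3. The main estimate

Call a subtree $S$ of $\mathcal T$ *admissible* if at most $1+\log_2(\hat N/|S|)$ edges leave it, where $|S|$ counts nodes. Let $\mathcal A(S,v)$ be the set of labelings $\sigma$ for which the profile of $G_S^\sigma$ is positive throughout $H_v$.

**Claim 3** *Let $S$ be admissible. Fix any labels outside $H_v$, and choose those in $H_v$ uniformly at random. Then*

$$\Pr(\mathcal A(S,v))\le|S|^3K^{-\operatorname{ht}(v)}.$$

*Proof of Claim 3* If $S=\{j\}$ with $j\in E$, then membership implies $w_j[u]>0$ throughout $H_v$. This determines all labels in $H_v$, so the bound holds.

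Otherwise, take a counterexample with $|S|$ smallest, and then with $\operatorname{ht}(v)$ smallest. Let $\mathcal A$ be the event in question, and let $\alpha>|S|^3K^{-\operatorname{ht}(v)}$ be its probability.

Let $S'\subseteq S$ be admissible and let $u$ lie $\delta$ levels below $v$, with $(S',u)\ne(S,v)$. By minimality, for any prescribed labels on $\delta$ vertices of $H_v\setminus H_u$,

$$\Pr\big(\mathcal A(S',u)\text{ and the prescribed labels}\big)\le(|S'|/|S|)^3K^{-5\delta}\alpha.\tag{4}$$

Prescribed labels on $\delta>\operatorname{ht}(v)$ vertices of $H_v$ have probability

$$K^{-6\delta}\le|S|^{-3}K^{-5\delta}\alpha.\tag{5}$$

Since $\mathcal A\subseteq\mathcal A(S,u)$ for all $u\in H_v$, these bounds show that $\mathcal A$ is $K^5$-spread on $H_v$. We obtain the following rule.

> *Discarding rule.* Given $\tilde O(1)$ linear spaces of dimension $\tilde O(1)$, only a fraction $\tilde O(m/K^5)=o(1)$ of the labelings in $\mathcal A$ are fitted by a vector of one of these spaces that reveals a vertex of $H_v$.

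Choose a piece $p$ such that every component $S'$ of $S-p$ has $|S'|\le|S|/2$. These components are admissible. By (4), the events $\mathcal A(S',v)$ have total probability at most $\alpha/4$.

Call a component *full* if it is an entire component of $\mathcal T-p$. Call $e\in E_p$ *inner* if it lies in the interface of a full component, and denote that component by $S_e$. Since $\tilde O(1)$ edges leave $S$, only $\tilde O(1)$ components are not full, and only $\tilde O(1)$ elements of $E_p$ are not inner.

Remove from $\mathcal A$ all the events $\mathcal A(S',v)$. Also remove each $\sigma$ for which $G_S^\sigma$, or $G_{S'}^\sigma$ for a component that is not full, reveals a vertex of $H_v$. By the discarding rule, the remaining set $\mathcal A'$ has probability at least $\alpha/2$.

For $\sigma\in\mathcal A'$, the components that are not full have constant, and hence nonpositive, profiles on $H_v$. Therefore

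$$\sum_{e\text{ inner}}\hat x_e^\sigma g_p(e)\ \text{ reveals no vertex of }H_v\text{ and has positive profile there.}\tag{6}$$

We consider three cases. In the last two, a *terminal* is an end of an arc that is not inner. There are $\tilde O(1)$ terminals.

**Case 1: $p$ has rank at most 5.** All the vectors $g_p(e)$ lie in a space of dimension at most 5. By the discarding rule, for some $\sigma\in\mathcal A'$ every term in (6) has constant profile on $H_v$. One of these profiles is positive. By (3), $\sigma\in\mathcal A(S_e,v)$ for some $e$, a contradiction.

**Case 2: $L_p$ is the cycle space of a digraph.** There is a vector-valued potential $\varphi$ with $g_p(e)=\varphi(\text{head})-\varphi(\text{tail})$. For $\sigma\in\mathcal A'$, traverse the cycle given by $\hat x^\sigma$ in the direction of its signs. The sum of $\hat x^\sigma_eg_p(e)$ around it is zero, so by (6) not all of its arcs are inner.

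The inner arcs of the cycle thus form paths between terminals. By (6), one such path $\nu_0,\dots,\nu_L$ has a sum $\varphi(\nu_L)-\varphi(\nu_0)$ with positive profile at $v$. Apply the discarding rule to the differences of terminal potentials. For a set of labelings of probability at least $\alpha/4$, this profile is then positive throughout $H_v$.

Each vector $\varphi(\nu_i)-\varphi(\nu_0)$ fits $\sigma$. Let $U_i$ be the set of vertices of $H_v$ at which its profile is positive. Claim 2 gives an inner arc $e$ and a vertex $u$, say $\delta$ levels below $v$, with $\sigma\in\mathcal A(S_e,u)$. Here $\delta\ge1$, because $\sigma\in\mathcal A'$. It also gives $\delta$ vertices of $H_v\setminus H_u$, each revealed by $\varphi(\nu)-\varphi(\nu_0)$ for one of the two ends $\nu$ of $e$.

For fixed $\nu_0$, $e$, and $\delta$, there are at most $3^\delta(2m)^\delta$ choices of $u$, these vertices, and these ends. Each choice determines the $\delta$ labels. Since $\sum_e|S_e|^3\le3|S|^3$, inequality (4) yields

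$$\alpha/4\le\tilde O(1)\,\alpha\sum_{\delta\ge1}(6m/K^5)^\delta=o(\alpha),$$

a contradiction.

**Case 3: $L_p$ is the cut space of a digraph.** For each $\sigma\in\mathcal A'$, fix a node set $U_\sigma$ such that $\hat x^\sigma_e$ is $1$ on arcs entering $U_\sigma$, $-1$ on arcs leaving it, and $0$ on other arcs. A path *crosses* $\sigma$ if it starts outside $U_\sigma$ and ends inside.

*(a) A flow.* Number the children of each non-leaf vertex of $H$ by $1,2,3$. Put $c_u(z)=i$ if child $i$ of $z$ lies on the path from $o$ to $u$, and $c_u(z)=0$ if no child does.

A *coloring* assigns $\chi(z,\lambda)\in\{0,1,2,3\}$ to each vertex and label, with $\chi(z,\lambda)=c_v(z)$ for $z\notin H_v$. Let $\chi\cdot g$ be the sum of the entries $g(z',\lambda)$ for which $z'$ is child number $\chi(z,\lambda)$ of its parent $z$. If $g$ fits $\sigma$, then

$$\chi\cdot g=\bar g(u)\quad\text{provided that }\chi(z,\sigma(z))=c_u(z)\text{ for every }z\text{ revealed by }g.\tag{7}$$

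For $u\in H_v$, the proviso holds automatically at vertices outside $H_v$.

Fix a coloring, to be specified in (d), and put $F(e)=\chi\cdot g_p(e)$. This vector is orthogonal to the cut space, so it is a circulation. By (6) and (7), its net flow into $U_\sigma$ on inner arcs is positive for every $\sigma\in\mathcal A'$.

Orient the inner arcs along the flow, and decompose the flow on them into cycles and simple paths between terminals. Every $\sigma\in\mathcal A'$ is crossed by one of these paths. Crossing depends only on the ends of a path. Hence, for some path $\Gamma$, the set $X$ of labelings in $\mathcal A'$ that it crosses has $\Pr(X)\ge\alpha/\Lambda$, where $\Lambda=\tilde O(1)$.

*(b) Shortening the path.* Give each arc $e$ the weight $|S_e|$, so that $\Gamma$ has weight at most $3|S|$. We update $\Gamma$, $X$, a set $I\subseteq H_v$, and a vertex $u$, starting from $I=\emptyset$ and $u=v$. After $R$ rounds, the following will hold:

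1. $\Gamma$ crosses every labeling in $X\subseteq\mathcal A'$.
2. The labelings in $X$ agree on $I$, and $X$ is $K^4$-spread on $H_v\setminus I$.
3. The vertex $u$ is $|I|$ levels below $v$, and $H_u\cap I=\emptyset$.
4. $\chi(z,\sigma(z))=c_u(z)$ for all $z\in I$ and $\sigma\in X$.
5. $\Pr(X)\ge6^{-R}K^{-4|I|}\alpha/\Lambda$.

These hold initially, because $\mathcal A$ is $K^5$-spread.

While $\Gamma$ has more than one arc, divide it into an initial subpath, one arc, and a final subpath. Choose the arc so that each subpath, possibly empty, has at most half the weight. One of the three parts crosses at least a third of $X$. Make this part the new $\Gamma$, and let $X'$ consist of the labelings in $X$ that it crosses. After this operation in round $R$, the weight of $\Gamma$ is at most $6|S|2^{-R}$. In particular, $2^R\le6|S|$.

Next we remove *blocks* from $X'$, as long as at least half of $X'$ remains and the remainder is not $K^4$-spread on $H_v\setminus I$. To form a block, take an inclusion-maximal $J\subseteq H_v\setminus I$ with an assignment shared by more than a fraction $K^{-4|J|}$ of the remainder. The block consists of the remaining labelings with that assignment. It has at least $K^{-4|J|}|X|/6$ members. By maximality of $J$, it is $K^4$-spread on $H_v\setminus(I\cup J)$.

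If a spread remainder of size at least $|X'|/2$ is left, it becomes the new $X$, and the round ends.

Otherwise the blocks contain at least $|X|/6$ labelings. Each block has $|I\cup J|\le\operatorname{ht}(v)$. Indeed, if not, its size bound, property 5, inequality (5), and $6^R\le(6|S|)^3$ would give $K^{|I\cup J|}\le216\Lambda$, which is false for large $K$. We can therefore give each block a *target* $u'$, lying $|J|$ levels below $u$, with $H_{u'}\cap J=\emptyset$.

For some target $u'$, the union $Y$ of its blocks has at least $|X|/(6m)$ members. Thus $Y$ is $\theta$-spread on $H_v\setminus I$, where $\theta=K^4/(6m)$. The coloring will guarantee that

$$\text{some }\sigma\in Y\text{ has }\chi(z,\sigma(z))=c_{u'}(z)\text{ for all }z\in H_v\setminus I.\tag{8}$$

Replace $X$ by the block containing this $\sigma$, replace $I$ by $I\cup J$, and replace $u$ by $u'$. Since $c_{u'}=c_u$ outside $H_u$, properties 1–5 are preserved.

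*(c) The last arc.* Eventually $\Gamma$ is a single arc $e$, with $|S_e|\le6|S|2^{-R}$. The vector $g=\hat x^\sigma_eg_p(e)=G^\sigma_{S_e}$ is the same for all $\sigma\in X$, and $\chi\cdot g>0$.

This vector fits every member of $X$, so by property 2 it reveals no vertex of $H_v\setminus I$. By (7) and properties 3 and 4, its profile equals $\chi\cdot g$ throughout $H_u$. Hence $X\subseteq\mathcal A(S_e,u)$, and (4) gives

$$6^{-R}K^{-4|I|}\alpha/\Lambda\le\Pr(X)\le216\cdot8^{-R}K^{-5|I|}\alpha.$$

This forces $I=\emptyset$ and $u=v$, which contradicts $X\subseteq\mathcal A'$.

*(d) Choice of the coloring.* Fix the rules for selecting blocks and assigning their targets in advance, independently of $\chi$. A triple $(Y,I,u')$ is then determined by the ends of the successive paths, the successive blocks or remainders chosen, and $u'$. There are $\tilde O(1)$ rounds, each with at most $(2\hat N)^2(K^{6m}+1)$ such choices. Thus all triples that can occur, under any coloring, lie in one family of size $\exp(\tilde O(K))$.

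Choose the colors on $H_v$ independently and uniformly. For a fixed triple in the family, let $Z$ count the labelings that satisfy (8). Janson's inequality (Janson 1990) gives

$$\Pr(Z=0)\le\exp\big(-(\mathbb EZ)^2/(2\Delta)\big).$$

Here $\Delta$ is the sum of the joint success probabilities over ordered pairs of members of $Y$, including equal pairs, that agree somewhere in $H_v\setminus I$. Since $Y$ is $\theta$-spread,

$$\frac{\Delta}{(\mathbb EZ)^2}\le\sum_{\emptyset\ne J\subseteq H_v\setminus I}(4/\theta)^{|J|}\le(1+4/\theta)^m-1\le\frac{8m}{\theta}.$$

Therefore $\Pr(Z=0)\le\exp(-K^2/96)$. By a union bound, one coloring satisfies (8) for the whole family. This completes Case 3 and proves Claim 3. □

### Step 4. Completion of the proof

Take $j\in E$ with $w_j[o]>0$, and let $I=\{u:w_j[u]>0\}$. The labelings with $x_j^\sigma\ne0$ agree on $I$. For each of them, $G^\sigma_{\mathcal T-j}=-\partial w_j$ has profile $w_j[o]>0$ outside $I$. The subtree $\mathcal T-j$ is admissible.

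If $|I|\le k$, choose $u$ at depth $|I|$ with $H_u\cap I=\emptyset$. By Claim 3, these labelings form a fraction at most

$$K^{-6|I|}\,\hat N^3K^{-(k-|I|)}\le\hat N^3K^{-k}$$

of all labelings. If $|I|>k$, the same bound is immediate.

By (C2), every labeling is counted for some such $j$. Hence $1\le\hat N^4K^{-k}$, contrary to the assumption $\hat N<K^{k/4}$. This proves Proposition 5. □
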